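\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\eps{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title[Short convergence proofs for $\ell^p$-type problems]{Short convergence proofs for the monotone and primal-dual active set schemes for $\ell^p$-type problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The two convergence theorems of Ghilli and Kunisch for least squares problems with an $\ell^p$ penalty, $p\in(0,1]$, are given short, self-contained proofs. The theorem on the monotone scheme is read off from one inequality for the residual. The analysis of the primal-dual active set strategy is reduced to one estimate, which uses only diagonal dominance and the signs of the primal and dual variables. The strategy is shown to terminate after at most two steps, under weaker hypotheses than before. These hypotheses admit nonzero solutions, whereas the original ones are shown to force the solution to vanish.

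\medskip
\noindent{\bf keywords:} nonsmooth nonconvex optimization, monotone algorithm, active set method, diagonal dominance.

\noindent{\bf math. subclass:} 49M05, 65K10, 90C26
\end{abstract}

\maketitle

\section{Introduction}
This note concerns two iterative methods for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \frac12|Ax-b|_2^2+\beta\sum_{i=1}^r|(\Lambda x)_i|^p,
\end{equation}
with data $A\in\R^{m\times n}$, $\Lambda\in\R^{r\times n}$, $b\in\R^m$, $\beta>0$ and $p\in(0,1]$. The penalty favours vectors $x$ for which $\Lambda x$ is sparse, a property sought in imaging, optimal control and models of fracture.

Ghilli and Kunisch \cite{GK} study a monotone scheme for a regularization of \eqref{prob}, and a primal-dual active set strategy for an associated complementarity system. Their analysis has one main result for each method. The first, \cite[Theorem 2.2]{GK}, gives strict decay of the cost and stationarity of cluster points for the monotone scheme. The second, \cite[Theorem 4.3 and Proposition 4.4]{GK}, gives uniqueness and finite convergence for the active set strategy when $\Lambda=I$. We prove both without using any result from the literature. All numbering and constants refer to the arXiv version of \cite{GK}, and we make no claim about the wording of the journal version.

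For the monotone scheme we measure the decay of the cost against the residual of the optimality condition. In \cite{GK} it is measured against the step length. That requires a uniform lower bound for the weights, a proof that the steps tend to zero, and a passage to the limit in the iteration along two subsequences. These three steps are replaced here by an upper bound for the weights, which holds by definition.

The larger simplification concerns the active set strategy. The proofs in \cite{GK} distinguish the possible zero patterns of each coordinate, follow two growing index sets, and rule out by contradiction that they stall. We replace this by Lemma \ref{key}, which shows that \emph{every} pair the algorithm can produce already has the correct active set. We also find that the thresholds prescribed in \cite{GK} can be met only by the solution $x=0$. For this reason we prove convergence in a more general form, Theorem \ref{conv}, which covers nonzero solutions as well.

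We now relate the arguments to earlier work. The regularization and the monotone scheme for $\Lambda=I$ are due to Ito and Kunisch \cite{IK}, whose proof is followed in \cite{GK} and, for other concave penalties, in \cite{GK2}. The scheme is a reweighted least squares, or half-quadratic, iteration, and its quadratic majorant is classical \cite{GR,NC}. Stationarity of cluster points therefore also follows from general results on majorization. The proof of \cite[Theorem 1]{RHL} takes limits in the minimizing property of a jointly continuous majorant and then compares derivatives. That of \cite[Proposition 2.1]{M} needs a Lipschitz gradient for the majorization error. Neither device is needed below. Our inequality is the usual descent estimate for a preconditioned gradient method, and half-quadratic iterations were viewed as such methods in \cite{AIG,NC}. In Section \ref{secmon}, then, the saving is in the number of steps, and the ingredients are known.

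The scaling, the diagonal dominance condition and the elementary estimate \eqref{lip} for the active set strategy are taken from \cite{GK}, which adapts the case $p=0$ of \cite{IK}. The inequality $(x,\lambda)\ge0$ appears in \cite[Remark 4.4]{GK}, where it gives a Euclidean bound for the iterates. The new point is to use it coordinate by coordinate. An active set method with continuation in $\beta$ is analysed in \cite{HJ}, but the result there concerns the recovery of an underlying sparse signal. We know of no earlier proof of \cite[Theorem 4.3 and Proposition 4.4]{GK} other than the authors' own.

Section \ref{secmon} treats the monotone scheme and Section \ref{secpd} the active set strategy. Section \ref{secex} gives two examples which delimit the hypotheses.

\section{Monotone algorithm for the regularized problem}\label{secmon}
As in \cite{GK}, suppose in this section that
\begin{equation}\label{ker}
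\operatorname{Ker}(A)\cap\operatorname{Ker}(\Lambda)=\{0\}.
\end{equation}
For fixed $\eps>0$ the regularized cost is
$$
J_\eps(x)=\frac12|Ax-b|_2^2+\beta\sum_{i=1}^r\Psi_\eps\big((\Lambda x)_i^2\big),\qquad
\Psi_\eps(t)=\begin{cases}\frac p2\eps^{p-2}t+(1-\frac p2)\eps^p,&0\le t\le\eps^2,\\ t^{p/2},&t\ge\eps^2.\end{cases}
$$
The function $\Psi_\eps$ is nonnegative, concave and $C^1$, and it tends to infinity with $t$. Define
$$
w(s)=2\beta\Psi_\eps'(s^2)=\frac{\beta p}{\max(\eps,|s|)^{2-p}},\qquad
H(x)=A^*A+\Lambda^*\operatorname{diag}\big(w((\Lambda x)_i)\big)\Lambda .
$$
The necessary optimality condition for $J_\eps$ reads
\begin{equation}\label{opt}
R(x):=H(x)x-A^*b=0,
\end{equation}
and the monotone scheme is
\begin{equation}\label{iter}
H(x^k)x^{k+1}=A^*b .
\end{equation}
By \eqref{ker} and $0<w\le\beta p\eps^{p-2}$, the eigenvalues of the symmetric matrix $H(x)$ lie in $(0,L]$, where $L=\|A\|_2^2+\beta p\eps^{p-2}\|\Lambda\|_2^2$. In particular the scheme is well defined.

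The following statement is \cite[Theorem 2.2]{GK}, with the estimate \eqref{descent} added.

\begin{theorem}\label{mon}
For every $x^0\in\R^n$ the iterates \eqref{iter} satisfy
\begin{equation}\label{descent}
J_\eps(x^k)-J_\eps(x^{k+1})\ge\frac1{2L}|R(x^k)|_2^2 .
\end{equation}
At each step either $J_\eps$ decreases strictly, or $x^{k+1}=x^k$ and $x^k$ solves \eqref{opt}. The sequence has a cluster point, and all its cluster points solve \eqref{opt}.
\end{theorem}

\begin{proof}
Since $\Psi_\eps$ lies below its tangents, $\beta\Psi_\eps((s+t)^2)\le\beta\Psi_\eps(s^2)+w(s)(st+\frac12t^2)$. Summing with $s=(\Lambda x)_i$, $t=(\Lambda h)_i$ and expanding the least squares term gives
$$
J_\eps(x+h)\le J_\eps(x)+(R(x),h)+\tfrac12(H(x)h,h).
$$
At $x=x^k$ the scheme takes the step $h=-H(x)^{-1}R(x)$. The cost thus drops by at least $\frac12(H(x)^{-1}R(x),R(x))\ge\frac1{2L}|R(x)|_2^2$, which is \eqref{descent}. The decrease is strict unless $R(x^k)=0$, and then $h=0$.

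As $J_\eps\ge0$, the left side of \eqref{descent} tends to zero. Hence $R(x^k)\to0$, and the continuous map $R$ vanishes at every cluster point. Finally, $J_\eps(x^k)\le J_\eps(x^0)$ bounds $Ax^k$ and $\Lambda x^k$. By \eqref{ker} the map $x\mapsto(Ax,\Lambda x)$ has a linear left inverse, so $\{x^k\}$ is bounded and has a cluster point.
\end{proof}

\begin{remark}
Summing \eqref{descent} gives $\min_{0\le k<N}|R(x^k)|_2^2\le 2LJ_\eps(x^0)/N$. For fixed $\eps$ this bounds the number of steps needed to pass the residual stopping test of \cite[Section 3.1]{GK}.
\end{remark}

\section{The primal-dual active set strategy: case $\Lambda=I$}\label{secpd}

\subsection{The complementarity system and the algorithm}
We recall the setting of \cite[Sections 4.2 and 4.3]{GK}. The matrix $Q=A^*A+\eta P$, where $\eta P$ is a symmetric positive semidefinite regularization, is assumed positive definite. Let $B$ be the diagonal matrix with entries $B_i=Q_{ii}$, and set
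$$
\alpha=\frac{1-p}{p-2},\qquad\gamma=\frac1{p-2},\qquad
\theta=\beta^{-\gamma}(2-p)\big(2(1-p)\big)^{\alpha},\qquad g(t)=w(t)t,
$$
with $\theta=\beta$ if $p=1$. Note that $\alpha+1=-\gamma$. To a pair $(x,\lambda)\in\R^n\times\R^n$ we attach the scaled vectors
$$
u=B^{-\gamma}x,\qquad z=B^\alpha(Bx+\lambda)=u+B^\alpha\lambda,
$$
and the inactive and active sets
$$
\cI(x,\lambda)=\{i:|z_i|>\theta\},\qquad\cA(x,\lambda)=\{i:|z_i|\le\theta\}.
$$
The objects attached to $(\bar x,\bar\lambda)$ are written $\bar u,\bar z,\bar\cI,\bar\cA$.

For an index set $\cI$ consider the equations
\begin{equation}\label{sub}
Qx+\lambda=A^*b,\qquad\lambda_i=g(x_i)\ \text{ for }i\in\cI,\qquad x_i=0\ \text{ for }i\notin\cI .
\end{equation}
They are always solvable, being the first order conditions for minimizing the coercive function $J_\eps(x)+\frac\eta2(Px,x)$ over the vectors supported in $\cI$. The complementarity system of \cite{GK} is
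\begin{equation}\label{sys}
(x,\lambda)\text{ satisfies \eqref{sub} with }\cI=\cI(x,\lambda).
\end{equation}
The active set strategy starts from a pair $(x^0,\lambda^0)$ and takes for $(x^{k+1},\lambda^{k+1})$ a solution of \eqref{sub} with $\cI=\cI(x^k,\lambda^k)$. If there are several, any of them may be chosen.

We assume throughout the diagonal dominance condition
\begin{equation}\label{ddc}
\|B^\alpha(Q-B)B^\gamma\|_\infty\le\rho,\qquad \rho\in(0,1).
\end{equation}
If two pairs satisfy $Qx+\lambda=A^*b$, subtraction gives $z-\bar z=B^\alpha(B-Q)B^\gamma(u-\bar u)$, and so
\begin{equation}\label{lip}
|z-\bar z|_\infty\le\rho\,|u-\bar u|_\infty .
\end{equation}

\subsection{Uniqueness}
The strict complementarity conditions of \cite{GK} for a solution $(x,\lambda)$ of \eqref{sys} are
\begin{align}
\min_{i\in\cI(x,\lambda)}|z_i|&\ge(1+\delta)\theta,\label{sc1}\\
\max_{i\in\cA(x,\lambda)}|z_i|&\le(1-\delta)\theta.\label{sc2}
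\end{align}
We read an empty minimum as $+\infty$ and an empty maximum as $0$; see Remark \ref{empty}. Theorem 4.3 of \cite{GK} asserts that at most one solution satisfies \eqref{sc1} with $\delta>\bar\delta$, and likewise for \eqref{sc2}. After multiplication by $\theta$, the formula for $\bar\delta$ in \cite[Remark 4.7]{GK} becomes
\begin{equation}\label{dbar}
\bar\delta\,\theta=\frac{2\rho}{1-\rho}(\theta+e)+e+F,\qquad
e=\beta p\eps^{p-2}\|B^\alpha\|_\infty M,\qquad F=\|B^{-\gamma}\|_\infty M .
\end{equation}
Here $M=|x|_\infty$, and $e$ is the quantity $\beta\eps^{1/\gamma}E$ of \cite{GK}. We use only $M\ge|x|_\infty$, so $M$ may equally be a common bound for all solutions and iterates.

\begin{theorem}[Uniqueness]\label{uniq}
If a solution of \eqref{sys} satisfies \eqref{sc1} or \eqref{sc2} with $\delta>\bar\delta$, then its inactive set is empty and it equals $(0,A^*b)$. In particular there is at most one such solution.
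\end{theorem}

\begin{proof}
An index $i\in\cI(x,\lambda)$ would satisfy
$$
\theta<|z_i|\le|u_i|+B_i^\alpha|g(x_i)|\le F+e<\delta\theta .
$$
This contradicts \eqref{sc1}. It also gives $\delta>1$, which contradicts \eqref{sc2}. So $\cI(x,\lambda)$ is empty, and \eqref{sub} gives $x=0$, $\lambda=A^*b$.
\end{proof}

\begin{remark}\label{empty}
The convention for the empty maximum matters only if $\cA(x,\lambda)$ is empty and $\delta>1$. If \eqref{sc2} were regarded as fulfilled in that case, uniqueness under \eqref{sc2} alone would be false, as Section \ref{three} shows.
\end{remark}

\subsection{Convergence}
Call a pair $(x,\lambda)$ \emph{admissible} if
$$
Qx+\lambda=A^*b\qquad\text{and}\qquad x_i\lambda_i\ge0\ \text{ for all }i .
$$
Since $tg(t)\ge0$, every solution of \eqref{sub} is admissible, whatever the set $\cI$. This includes all solutions of \eqref{sys} and all iterates with $k\ge1$.

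\begin{lemma}\label{key}
Any two admissible pairs satisfy $|z-\bar z|_\infty\le\dfrac{\rho}{1-\rho}\,|\bar z|_\infty$.
\end{lemma}

\begin{proof}
By the sign condition, $u_i$ lies between $0$ and $z_i$, and $\bar u_i$ lies between $0$ and $\bar z_i$. Both therefore belong to the interval spanned by $0,\bar z_i,z_i$, whose length is at most $|\bar z_i|+|z_i-\bar z_i|$. Now \eqref{lip} gives $|z-\bar z|_\infty\le\rho\,(|\bar z|_\infty+|z-\bar z|_\infty)$.
\end{proof}

Given a solution $(\bar x,\bar\lambda)$ of \eqref{sys}, the index sets considered in \cite{GK} are
$$
\cS^k=\{i\in\bar\cI:\lambda_i^k=g(x_i^k)\},\qquad\cT^k=\{i\in\bar\cA:x_i^k=0\}.
$$
Put $k_0=0$ if the initial pair is admissible, and $k_0=1$ otherwise.

\begin{theorem}[Convergence]\label{conv}
Let $(\bar x,\bar\lambda)$ solve \eqref{sys}, and suppose that
\begin{equation}\label{gap}
\min_i\big||\bar z_i|-\theta\big|>\frac{\rho}{1-\rho}\,|\bar z|_\infty .
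\end{equation}
\begin{itemize}
\item[(i)] For every $k>k_0$ the pair $(x^k,\lambda^k)$ solves \eqref{sys}, and $\cS^k=\bar\cI$, $\cT^k=\bar\cA$. In particular $\cS^k$ and $\cT^k$ are nondecreasing for $k\ge k_0$.
\item[(ii)] Suppose in addition that
\begin{equation}\label{slope}
\sigma:=\beta p(1-p)\eps^{p-2}<(1-\rho)B_i\qquad\text{for all }i\in\bar\cI .
\end{equation}
Then $(\bar x,\bar\lambda)$ is the only solution of \eqref{sys}, and $(x^k,\lambda^k)=(\bar x,\bar\lambda)$ for all $k>k_0$. This equality also holds for $k=k_0$ if $\cS^{k_0}=\cS^{k_0+1}$ and $\cT^{k_0}=\cT^{k_0+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{key} and \eqref{gap}, for every admissible pair the numbers $|z_i|$ and $|\bar z_i|$ lie on the same side of $\theta$. So every admissible pair has the inactive set $\bar\cI$. Hence \eqref{sys} is equivalent to \eqref{sub} with $\cI=\bar\cI$, and these are the equations that define $(x^k,\lambda^k)$ for $k>k_0$.

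(ii) If the sets do not change at $k_0$, then $(x^{k_0},\lambda^{k_0})$ satisfies these equations too. It therefore suffices to show that they have no solution $(x,\lambda)$ with $x\ne\bar x$. For such a solution choose $i$ with $|u_i-\bar u_i|=|u-\bar u|_\infty>0$. Necessarily $i\in\bar\cI$. The function $g$ is continuous, and $g'\ge-\sigma$ away from $\pm\eps$. Thus
$$
|z_i-\bar z_i|=B_i^\alpha\big|B_i(x_i-\bar x_i)+g(x_i)-g(\bar x_i)\big|
\ge\Big(1-\frac{\sigma}{B_i}\Big)|u_i-\bar u_i|>\rho\,|u-\bar u|_\infty,
$$
contrary to \eqref{lip}.
\end{proof}

Proposition 4.4 of \cite{GK} assumes \eqref{sc1} and \eqref{sc2} with $\delta$ above a threshold $\tilde\delta>\bar\delta$, specified in \cite[Remark 4.8]{GK}. It asserts that $\cS^k$ and $\cT^k$ are nondecreasing, and that $(\bar x,\bar\lambda)$ is reached once they stop changing. It is contained in the next statement.

\begin{corollary}\label{cor}
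If a solution $(\bar x,\bar\lambda)$ of \eqref{sys} satisfies \eqref{sc1} and \eqref{sc2} with $\delta>\bar\delta$, then all conclusions of Theorem \ref{conv} hold. In particular $(x^2,\lambda^2)=(\bar x,\bar\lambda)$ for every initial pair.
\end{corollary}

\begin{proof}
By Theorem \ref{uniq} the set $\bar\cI$ is empty. So \eqref{slope} is void and $|\bar z|_\infty\le\theta$. By \eqref{sc2} and \eqref{dbar}, the left side of \eqref{gap} is at least $\delta\theta>\frac{\rho}{1-\rho}\theta$.
\end{proof}

\begin{remark}
The initialization of \cite[Section 5.1]{GK} is $x^0=(A^*A+2\beta I)^{-1}A^*b$, $\lambda^0=A^*(b-Ax^0)$, with $\eta=0$. It has $\lambda^0=2\beta x^0$ and is admissible, so $k_0=0$ and one step suffices. For an arbitrary initial pair, monotonicity can be asserted only from $k=1$ on. Indeed, if $n=1$, $Q=1$, $0<A^*b<\theta$, $x^0=0$ and $\lambda^0>\theta$, then $\cT^0=\{1\}$ while $\cT^1$ is empty.
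\end{remark}

\section{Examples}\label{secex}
In both examples $p=\frac12$, $\beta=1$, $B=I$ and $\rho=\frac1{10}$. Then $\theta=\frac32$ and $g(t)=\frac12\,t\max(\eps,|t|)^{-3/2}$.

\subsection{A nonzero solution}
Take $\eps=1$ and
$$
Q=\begin{pmatrix}1&1/10\\1/10&1\end{pmatrix},\qquad A^*b=\begin{pmatrix}17/4\\2/5\end{pmatrix}.
$$
The pair $\bar x=(4,0)$, $\bar\lambda=(\frac14,0)$ solves \eqref{sys}, with $\bar z=(\frac{17}4,0)$. Condition \eqref{gap} reads $\frac32>\frac{17}{36}$, and \eqref{slope} reads $\frac14<\frac9{10}$. Theorem \ref{conv} thus applies to a coupled problem with one active and one inactive index. By Theorem \ref{uniq} this problem lies outside the hypotheses of \cite{GK}.

\subsection{Three solutions for small $\eps$}\label{three}
Take $n=1$, $Q=1$, $A^*b=2$ and $\eps=\frac1{16}$. Every solution of \eqref{sys} has $z=2>\theta$, so the system reduces to $x+g(x)=2$ and $\lambda=g(x)$. At $x=0,\frac1{16},1,2$ the function $x+g(x)-2$ has the signs $-,+,-,+$. Hence there are at least three solutions. Each has an empty active set and satisfies \eqref{gap}, since $\frac12>\frac29$. This justifies Remark \ref{empty}, and shows that \eqref{slope} cannot be omitted from Theorem \ref{conv}\,(ii).

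\end{document}
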